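# The Price of the Optimal Script in Edit Similarity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method GESL learns edit costs by charging them to a script fixed in advance. This gives a convex program and a generalization bound that does not involve the alphabet. We determine how much of this survives when the script is optimal for the learned costs, as in the actual edit distance. Consider strings of length at most $W$ over $\sigma$ symbols. The pseudo-dimension of the edit distance is $(1+o(1))\sigma^2\log_2W$, against at most $(\sigma+1)^2$ for a fixed script. For long strings, making the problem linear takes $W^{\Theta(\sigma^2)}$ features, however they are chosen. Some classification problems are solved exactly by the edit distance to one landmark, although no fixed-script similarity is good for them. Finally, under a Frobenius norm constraint the alphabet still plays no role, but the fat-shattering dimension can grow by a factor $W^{1-o(1)}$.

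## 1 Introduction

Edit costs are difficult to learn because the cheapest script changes with the costs. Bellet (2012, Chapter 5) avoids this difficulty in GESL (Good Edit Similarity Learning). A Levenshtein script is computed once for each pair of strings, and the costs are applied to that script. The result is linear in the costs, so they can be learned by minimizing a regularized hinge loss. A stability argument then gives a generalization bound, which is tied to classification through $(\epsilon,\gamma,\tau)$-goodness.

The thesis notes that other scripts, or mixtures of scripts, could be used instead. One may therefore hope that a better precomputation would recover the power of the actual edit distance while keeping these guarantees. We show that it cannot, and we measure the gap in four ways.

1. **Capacity.** With the optimal script, each cost contributes $\log_2W$ to the pseudo-dimension instead of 1. Our upper and lower bounds agree in the leading constant (Theorem 6).
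2. **Linear formulations.** For long strings, $W^{(1/2-\delta)\sigma^2}$ precomputed features leave the hinge loss at its trivial value on some problem that an edit distance solves exactly. Conversely, $W^{(1+o(1))\sigma^2}$ features always give zero loss (Theorem 8).
3. **Goodness.** A similarity based on the edit distance can be $(0,1,1/2)$-good on a problem where every fixed-script similarity has a tiny margin or almost no reasonable points (Theorem 9).
4. **Regularization.** On strings without repeated symbols, there is a scale at which the fat-shattering dimension is $W^{o(1)}$ for a fixed script and $W^{1\pm o(1)}$ for the optimal one (Theorem 10).

The first three lower bounds come from one example. It shows that edit distances to a single string compute all parities on $(1-o(1))\sigma^2\log_2W$ bits, the largest number possible.

Section 2 gives definitions and reviews earlier work. Section 3 builds the example, Section 4 derives the four results, and Section 5 concludes. Two technical proofs are in the appendix.

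## 2 Preliminaries

### 2.1 Definitions and Notations

Let $\Sigma$ be an alphabet of size $\sigma$, and let $\$$ be the empty symbol. All strings have length at most $W\ge2$. A cost matrix $\mathbf C$ has $p=(\sigma+1)^2$ nonnegative entries, indexed by pairs from $\Sigma\cup\{\$\}$.

A *script* from $\mathsf x$ to $\mathsf x'$ is a noncrossing matching between their positions. Matched symbols are substituted, and the others are deleted or inserted. Its *count matrix* records how often each operation occurs, so its entries sum to at most $2W$. Writing $\mathcal M(\mathsf x,\mathsf x')$ for the set of these matrices, the edit distance is
$$d_{\mathbf C}(\mathsf x,\mathsf x')=\min_{\mathbf M\in\mathcal M(\mathsf x,\mathsf x')}\langle\mathbf C,\mathbf M\rangle .$$
The cost matrices in our examples have zero diagonal and satisfy the triangle inequality. For such matrices, allowing a symbol to be edited several times does not change the distance (Wagner and Fischer, 1974).

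A *fixed-script rule* assigns to each pair a matrix $\#(\mathsf x,\mathsf x')$ in the convex hull of $\mathcal M(\mathsf x,\mathsf x')$, without seeing $\mathbf C$. It defines
$$e_{\mathbf C}(\mathsf x,\mathsf x')=\langle\mathbf C,\#(\mathsf x,\mathsf x')\rangle .$$
GESL uses a Levenshtein script and the similarity $2\exp(-e_{\mathbf C})-1$.

The *pseudo-dimension* of a class of real functions is the largest $m$ for which there are inputs $z_1,\dots,z_m$ and thresholds $r_1,\dots,r_m$ such that the tests $f(z_i)\le r_i$ take all $2^m$ patterns. The *fat-shattering dimension* at scale $\gamma$ also requires $|f(z_i)-r_i|\ge\gamma$.

We write $[c]_+=\max(0,c)$. Following Balcan, Blum and Srebro (2008), a similarity $K$ with values in $[-1,1]$ is *$(\epsilon,\gamma,\tau)$-good* in hinge loss if there is a possibly random indicator $R$ of "reasonable" points such that $\Pr[R(\mathsf x')]\ge\tau$ and
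$$\mathbb E\big[1-y\bar K(\mathsf x)/\gamma\big]_+\le\epsilon,\qquad\text{where }\bar K(\mathsf x)=\mathbb E\big[y'K(\mathsf x,\mathsf x')\mid R(\mathsf x')\big].$$

### 2.2 Related Work

**Learning alignment parameters.** The closest work is that of Balcan et al. (2021), who bound pseudo-dimensions by counting the hyperplanes on which two alignments tie. They obtain $\Theta(\log W)$ for a model with three parameters. For a full cost matrix, their method gives $O(\sigma^4\log W)$ or $\tilde O(\sigma^2W)$, as does the multiple-instance bound of Sabato and Tishby (2012). We know of no earlier bound that is both linear in the number of costs and logarithmic in $W$, and of no lower bound that multiplies the two.

Our upper bound adds up the optimal count matrices of the whole sample. This is a form of the Minkowski sum argument used in parametric inference (Pachter and Sturmfels, 2004; Elizalde and Woods, 2007).

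**Fixed scripts.** Paaßen (2018) gives an example where the costs learned by GESL worsen the loss of the actual edit distance. Our question is whether any precomputation at all can replace the optimal script.

**Linear embeddings.** Parities are a classical obstacle to linear representations (Forster, 2002; Ben-David et al., 2002; Kamath et al., 2020). Lemma 7 is a hinge loss version of Forster's argument, using a reweighting due to Cohen et al. (2015).

**Gadgets and codes.** Heavy separator symbols are standard in reductions to sequence problems (Abboud et al., 2015). The link between locally decodable codes and the failure of uniform convergence for smooth functions is due to Briët et al. (2017). Theorem 10 realizes this phenomenon within the edit distance.

## 3 Encoding Parities in the Edit Costs

### 3.1 From Formulas to Strings

A *formula* is a rooted ordered tree with variables at its leaves. Its gates are sums of any arity and maxima of arity two. Its *shape* is what remains when the leaf labels are erased. It is *balanced* if the two children of each maximum have the same shape.

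We reserve twelve symbols as separators and call the remaining alphabet $\Sigma_0$. There is one variable $s_{\mathsf{ab}}\in[0,1]$ for each ordered pair of distinct symbols of $\Sigma_0$.

**Lemma 1.** *Fix a balanced shape with $L$ leaves and height at most 6. There are a constant $\kappa$ and cost matrices $\mathbf C(s)$, with zero diagonal and satisfying the triangle inequality, for which the following holds. Every formula $F$ of this shape has strings $\mathsf x_F,\mathsf x'_F$ of length at most $5L$ such that*
$$d_{\mathbf C(s)}(\mathsf x_F,\mathsf x'_F)=\kappa-F(s)\quad\text{for all }s.$$
*The string $\mathsf x'_F$ depends only on the second indices of the variables at the leaves.*

*Proof.* See Appendix A.1. ∎

### 3.2 Table Lookup and Parity

Formulas are convex in their variables, whereas table lookup and parity are not. We therefore compute both up to a convex offset, which we will cancel with one additional variable.

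**Lemma 2.** *Let $\chi:\{1,\dots,k\}\to\{0,1\}$ be any function. For $\theta\in\{1,\dots,k\}$,*
$$\sum_{r=1}^k\Big(\max\big(\theta,r-\chi(r)\big)+\max\big(\theta,r+\chi(r)\big)\Big)=\omega(\theta)+\chi(\theta),\tag{1}$$
*where $\omega(\theta)=2\sum_{r=1}^k\max(\theta,r)\le2k^2$ does not depend on $\chi$.*

*Proof.* For integers $\theta$ and $r$, the quantity $\max(\theta,r-1)+\max(\theta,r+1)-2\max(\theta,r)$ is 1 if $\theta=r$ and 0 otherwise. ∎

**Lemma 3.** *Let $g\ge2$ be even. For $j=1,\dots,g$, let $f_j=\omega_j+z_j$ and $\bar f_j=\omega_j+1-z_j$, with $z_j\in\{0,1\}$. Define*
$$\mathrm{Par}=\sum_{j<j'}\max\big(f_j+\bar f_{j'},\ \bar f_j+f_{j'}\big)+2\!\!\sum_{r\in\{2,4,\dots,g-2\}}\!\!\max\Big(\sum_jf_j+(g-r),\ \sum_j\bar f_j+r\Big).\tag{2}$$
*Then, for a constant $c_g$ depending only on $g$,*
$$\mathrm{Par}=c_g+(2g-3)\sum_j\omega_j+(z_1\oplus\dots\oplus z_g).$$

*Proof.* Let $t=\sum_jz_j$. A maximum in the first sum equals $\omega_j+\omega_{j'}+1+|z_j-z_{j'}|$. A maximum in the second equals $\sum_j\omega_j+g+|t-r|$. After removing $(2g-3)\sum_j\omega_j$ and a constant, we are left with
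$$A(t)=t(g-t)+2\sum_{r\in\{2,4,\dots,g-2\}}|t-r| .$$
For $0<t<g$, the second difference of $A$ is $2$ at even $t$ and $-2$ at odd $t$. The function $t\bmod2$ has the same second differences, so $A(t)-(t\bmod2)$ is affine. It takes the same value at $0$ and $g$, and is therefore constant. ∎

To view (2) as a formula, we write each maximum of the second sum twice. We also write each of the constants $r$ and $g-r$ as $g$ leaves of value 0 or 1. Each input $f_j$ or $\bar f_j$ then occurs $2g-3$ times, and there are $2g(g-2)$ constant leaves.

### 3.3 The Construction

For binary vectors, $u\cdot v\in\{0,1\}$ denotes the inner product modulo 2.

**Theorem 4.** *Let $g,h,\ell,G$ be positive integers, with $g$ even, such that*
$$h\le\sigma-14,\qquad G(g+1)+h+1\le(\sigma-12)(\sigma-13),\qquad 360\,g^2h\,2^{\ell(1+1/h)}\le W .$$
*There are constants $\kappa\ge\eta>0$, strings $\mathsf x_{i,u}$ and $\mathsf x'_i$, and cost matrices $\mathbf C_v$ such that*
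$$d_{\mathbf C_v}(\mathsf x_{i,u},\mathsf x'_i)=\kappa-\eta\,(u\cdot v_i)$$
*for all $i\le G$, all $u\in\mathbb F_2^{g\ell}$ and all $v=(v_1,\dots,v_G)\in(\mathbb F_2^{g\ell})^G$.*

*Proof.* Put $k=2^\ell$ and identify $\{1,\dots,k\}$ with $\mathbb F_2^\ell$. Let $\beta=\lceil(k+2)^{1/h}\rceil\le4k^{1/h}$. We first give the variables nonnegative integer values. There are three kinds.

- *Helpers.* At most $h+1$ variables hold 0 and the powers of $\beta$ that do not exceed $k+1$. We choose them with a common second index. Every integer from $0$ to $k+1$ is a sum of exactly $h\beta$ helpers, with repetition.
- *Data.* Split $v_i$ into $g$ words of $\ell$ bits, and store them as $\theta_{i,1},\dots,\theta_{i,g}\in\{1,\dots,k\}$.
- *Offsets.* For each $i$, one variable holds $(2g-3)\big(2gk^2-\sum_j\omega(\theta_{i,j})\big)$.

The first two hypotheses ensure that enough variables are available. Unused variables are set to 0.

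Fix $i$ and $u=(u_1,\dots,u_g)$, and let $\chi_j(r)=u_j\cdot r$. Let $f_j$ and $\bar f_j$ be formula (1) applied to $\theta_{i,j}$, with tables $\chi_j$ and $1-\chi_j$ respectively. In these formulas, each argument of a maximum is written as a sum of $h\beta$ leaves, with $\theta_{i,j}$ padded by zeros.

Substitute these formulas into (2), and add the $i$th offset variable to the outer sum. By Lemmas 2 and 3, the resulting formula has value $u\cdot v_i$ plus a constant that does not depend on $i$, $u$ or $v$.

All these formulas have the same balanced shape, of height 6. Their number of leaves is at most
$$4g^2\cdot4kh\beta+2g^2\le72\,g^2h\,k^{1+1/h}\le W/5 .$$
Multiply all values by $\eta=1/(4g^2k^2)$, which puts them in $[0,1]$, and apply Lemma 1. Only helper leaves vary with $u$, so the second string does not depend on $u$. Finally, $\kappa\ge\eta$ because distances are nonnegative. ∎

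We say that we are in the *long-string regime* when $\sigma\to\infty$ and $\log W/\log\sigma\to\infty$.

**Corollary 5.** *As $\sigma,W\to\infty$, Theorem 4 applies with $Gg\ell=(1-o(1))\sigma^2\log_2W$. In the long-string regime, this can be achieved with $G=1$.*

*Proof.* Let $h$ be the largest even integer not exceeding $\min(\sigma-14,\log_2W)$. For the first claim, take $g=h$ and $G$ maximal. For the second, take $G=1$ and $g$ maximal. In both cases $Gg=(1-o(1))\sigma^2$, $h\to\infty$ and $g^2h=W^{o(1)}$. The largest admissible $\ell$ is then $(1-o(1))\log_2W$. ∎

When $G=1$, we write $\mathsf x_u$ for $\mathsf x_{1,u}$ and call $\mathsf x^*=\mathsf x'_1$ the *landmark*. The number of strings $\mathsf x_u$ is
$$N=2^{g\ell}=W^{(1-o(1))\sigma^2}.$$
Thresholding $d_{\mathbf C_v}(\mathsf x_u,\mathsf x^*)$ at $\kappa-\eta/2$ gives the labels $y_v(u)=2(u\cdot v)-1$. These $N$ labelings form an orthonormal basis under the uniform distribution on $u$.

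## 4 Theoretical Analysis

### 4.1 Pseudo-dimension of the Edit Distance

Since $e_{\mathbf C}$ is linear in $\mathbf C$, its pseudo-dimension is at most $p$ for every $W$. We now give the corresponding value for $d_{\mathbf C}$.

**Theorem 6.** *For all $\sigma$ and $W$, the pseudo-dimension of $\{d_{\mathbf C}\}$ is at most*
$$(\sigma+1)^2\big(\log_2W+2\log_2\log_2W+O(1)\big).$$
*As $\sigma,W\to\infty$ at any relative rate, it is at least $(1-o(1))\sigma^2\log_2W$, even with one common threshold.*

*Proof.* For the lower bound, take the pairs $(\mathsf x_{i,u},\mathsf x'_i)$ in which $u$ is a standard basis vector. Each reads a different bit of $v$, so these $Gg\ell$ pairs are shattered at the threshold $\kappa-\eta/2$. Corollary 5 gives the claim.

For the upper bound, suppose that $m\ge p$ pairs $z_1,\dots,z_m$ are shattered. For each $\mathbf C$, choose an optimal count matrix $\mathbf M_i(\mathbf C)$ for each $z_i$, and let
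$$\mathbf S(\mathbf C)=\sum_i\mathbf M_i(\mathbf C).$$
If $\mathbf S(\mathbf C)=\mathbf S(\mathbf C')$, then
$$\sum_i\langle\mathbf C',\mathbf M_i(\mathbf C)\rangle=\langle\mathbf C',\mathbf S(\mathbf C')\rangle=\sum_id_{\mathbf C'}(z_i).$$
Each term on the left is at least the corresponding term on the right, so they are equal term by term. Thus, on each level set of $\mathbf S$, all $m$ distances are linear in the costs. By Sauer's lemma, a level set yields at most $(em/p)^p$ patterns.

The matrix $\mathbf S$ has $p$ nonnegative integer entries with sum at most $2mW$. It therefore takes at most $\binom{2mW+p}{p}\le(3eWm/p)^p$ values. Multiplying the two counts gives
$$2^{m/p}\le3e^2W(m/p)^2,$$
and the bound follows. ∎

By the lower bound of Ehrenfeucht et al. (1989), any algorithm that learns thresholds of edit distances to error $\epsilon$ needs $\Omega(\sigma^2\log W/\epsilon)$ independent labeled pairs. In the long-string regime the second string is fixed, so the same bound holds for labeled strings.

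### 4.2 Limits of Linear Formulations

Up to scaling, the loss of GESL is the hinge loss of an affine function of $\#(\mathsf x,\mathsf x')$. We now replace this matrix by an arbitrary feature vector, which may include a constant coordinate. We impose no bound on the norms or on the computation time.

**Lemma 7.** *Let $(y_v)$ be an orthonormal basis of $\pm1$-valued functions on a set of $N$ points with the uniform distribution. Assign a vector $\Phi_u\in\mathbb R^D$ to each point $u$, and let $0<\epsilon<1/2$. At most $9D^2/\epsilon^3$ indices $v$ admit a vector $\mathbf w$ with*
$$\mathbb E_u\big[1-y_v(u)\langle\mathbf w,\Phi_u\rangle\big]_+<1-2\epsilon .$$

*Proof.* See Appendix A.2. ∎

**Theorem 8.** *Fix $\delta>0$. In the long-string regime, the following statements hold.*

1. *Let $\Phi$ map pairs of strings to $\mathbb R^D$, with $D\le W^{(1/2-\delta)\sigma^2}$. For all but a fraction $o(1)$ of the labelings $y_v$, every linear function of $\Phi$ has average hinge loss at least $1-o(1)$ on the pairs $(\mathsf x_u,\mathsf x^*)$.*
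2. *There is a map $\Phi$ with $D\le W^{(1+o(1))\sigma^2}$ for which every test $d_{\mathbf C}\le r$ is represented with zero hinge loss on all pairs.*

*Proof.* For the first statement, we eventually have $D^2\le N^{1-\delta}$. Apply Lemma 7 with $\epsilon=N^{-\delta/6}$. At most $9N^{1-\delta/2}$ labelings are exceptional.

For the second, index the coordinates by the nonnegative integer matrices $\mathbf M$ with entry sum at most $2W$. There are at most $(2W+1)^p$ of them. Let coordinate $\mathbf M$ indicate whether $\mathbf M\in\mathcal M(\mathsf x,\mathsf x')$. Give it weight 2 if $\langle\mathbf C,\mathbf M\rangle\le r$ and weight 0 otherwise, and add a bias of $-1$. The score is at least 1 when $d_{\mathbf C}\le r$, and equals $-1$ otherwise. ∎

The zero function already has hinge loss 1. Up to a factor of two in the exponent, no linear formulation is therefore more economical than listing every possible count matrix.

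### 4.3 Goodness of Fixed-Script Similarities

The final classifier of GESL is not linear in $\#$. It transforms $e_{\mathbf C}$ into a similarity and combines the similarities to many landmarks. We next show that the goodness guarantee for this classifier does not close the gap.

Call $\psi:\mathbb R\to[-1,1]$ a *normalization* if it is nonincreasing. Both the exponential used by GESL and the clipped affine maps used in the preliminary study of Bellet (2012) have this form on the nonnegative reals.

**Theorem 9.** *Fix $a,b\ge0$ with $a+b<1$. Sufficiently far into the long-string regime, every fixed-script rule admits a distribution on labeled strings with the following properties.*

1. *For some $\mathbf C$ and some clipped affine normalization $\psi$, the similarity $\psi\circ d_{\mathbf C}$ is $(0,1,1/2)$-good.*
2. *For no $\mathbf C$ and no normalization $\psi$ is $\psi\circ e_{\mathbf C}$ a $(1/4,\,W^{-a},\,W^{-b\sigma^2})$-good similarity.*

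*Proof.* Let $P_v$ put mass $1/2$ on $(\mathsf x^*,+1)$ and spread the rest uniformly over the examples $(\mathsf x_u,y_v(u))$. The landmark differs from every $\mathsf x_u$, since their distance under $\mathbf C_0$ is $\kappa>0$. The marginal of $P_v$ on strings does not depend on $v$.

For the first property, take $\mathbf C=\mathbf C_v$ and let $\mathsf x^*$ be the only reasonable point. Let $\psi$ equal 1 up to $\kappa-\eta$ and $-1$ from $\kappa$ on. Every example then has margin 1.

For the second, put $\gamma=W^{-a}$ and $\tau=W^{-b\sigma^2}$. Let $\mathcal H_{\mathsf x'}$ be the class of $\pm1$-valued functions of $u$ given by affine halfspaces in $\#(\mathsf x_u,\mathsf x')$. Say that $\mathsf x'$ is *useful for $v$* if some $H\in\mathcal H_{\mathsf x'}$ satisfies $|\mathbb E_u[y_vH]|\ge\gamma/4$.

Suppose that $K=\psi\circ e_{\mathbf C}$ is $(1/4,\gamma,\tau)$-good for $P_v$. Its average hinge loss on the strings $\mathsf x_u$ is at most $1/2$, so
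$$\mathbb E_u\big[y_v(u)\bar K(\mathsf x_u)\big]\ge\gamma/2 .$$
Let $\rho(\mathsf x')=\mathbb E_u[y_v(u)K(\mathsf x_u,\mathsf x')]$. Then $\mathbb E[\,|\rho|\mid R\,]\ge\gamma/2$ and $|\rho|\le1$, which gives
$$\Pr\big[|\rho(\mathsf x')|\ge\gamma/4\big]\ge\tau\gamma/4 .$$
We have $K=\mathbb E_\xi[2\cdot\mathbf 1\{K>\xi\}-1]$ for $\xi$ uniform on $[-1,1]$. Since $\psi$ is monotone, this writes $u\mapsto K(\mathsf x_u,\mathsf x')$ as an average of members of $\mathcal H_{\mathsf x'}$. The strings useful for $v$ thus have mass at least $\tau\gamma/4$.

We now count the labelings for which a given $\mathsf x'$ is useful. Haussler (1995) shows that a class of VC dimension $V$ can be covered, within disagreement probability $\delta$, by $e(V+1)(2e/\delta)^V$ of its members. Apply this with $V\le p+1$ and $\delta=\gamma/16$. If $\mathsf x'$ is useful for $v$, some member of the cover has absolute correlation at least $\gamma/8$ with $y_v$. By Parseval's identity, each member does so for at most $64/\gamma^2$ labelings. Hence $\mathsf x'$ is useful for at most
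$$64e\,(p+2)\,\gamma^{-2}(32e/\gamma)^{p+1}=W^{(a+o(1))\sigma^2}$$
of the $N$ labelings.

Averaging over $v$, there is a labeling whose useful strings have mass at most $W^{(a-1+o(1))\sigma^2}$. Since $a+b<1$, this is eventually less than $\tau\gamma/4$. For that labeling, no such $K$ exists. ∎

### 4.4 Frobenius Norm Regularization

The strings enter the generalization bound of GESL only through an upper bound on $\|\#\|_{\mathcal F}$. This is especially favorable for large vocabularies. If neither string repeats a symbol, each operation occurs at most once, and $\|\#\|_{\mathcal F}^2\le2W$. We call such pairs *repetition-free*.

On these pairs, $d_{\mathbf C}$ and $e_{\mathbf C}$ are both $\sqrt{2W}$-Lipschitz in $\mathbf C$. Their capacities are nevertheless very different.

**Theorem 10.** *Let $\mathbf C$ range over the cost matrices in a Frobenius ball of radius $B$, and consider the fat-shattering dimension at scale $\gamma$.*

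1. *For any fixed-script rule on repetition-free pairs, it is at most $2B^2W/\gamma^2$.*
2. *For $d_{\mathbf C}$ on arbitrary pairs over any alphabet, it is $O\big((1+B^2W^2/\gamma^2)\log W\big)$.*
3. *Let the ball have radius 1 and be centered at the Levenshtein costs. For an alphabet of size $O(W)$ and some $\gamma=W^{1/2-o(1)}$, the dimension of $d_{\mathbf C}$ on repetition-free pairs is at least $W^{1-o(1)}$.*

At the scale in the third statement, the first bound is $W^{o(1)}$ and the second is $W^{1+o(1)}$.

*Proof.* **Statement 1.** Suppose that $m$ pairs are shattered. Averaging over random signs $\xi_i$ gives
$$m\gamma\le B\,\mathbb E\Big\|\sum_i\xi_i\#_i\Big\|_{\mathcal F}\le B\sqrt{2Wm}.$$

**Statement 2.** A set of $m$ shattered pairs involves at most $4mW^2$ entries of $\mathbf C$. In each of them, round the deviation from the center toward zero to a multiple of $\gamma/(4W)$. Every distance moves by at most $\gamma/2$, so the $2^m$ patterns are preserved.

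In units of $\gamma/(4W)$, the rounded deviation is an integer vector. Its $L_1$ norm is at most its squared $L_2$ norm, and hence at most $n=\lceil16B^2W^2/\gamma^2\rceil$. If $m\ge n$, then
$$2^m\le\binom{8mW^2+n}{n}\le(9eW^2m/n)^n,$$
so $m=O(n\log W)$.

**Statement 3.** We store a codeword in the costs and let the optimal script decode it.

*The code.* We use a Reed–Muller code. Let $\nu=\lfloor\sqrt{\log_2W}\rfloor$, and let $q$ be the largest power of two with $96q^{\nu+3}\le W$. Then $q=W^{o(1)}$ and $q^\nu=W^{1-o(1)}$. Choose $J\subseteq\mathbb F_q$ of size $\lfloor(q-2)/\nu\rfloor+1\ge q/(2\nu)$.

By interpolation, any message $v\in\{0,1\}^{J^\nu}$ extends to a polynomial $\varphi$ on $\mathbb F_q^\nu$ of total degree at most $q-2$. Fix an $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$, and put $z_c=\pi(\varphi(c))$.

Since $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$, the polynomial sums to zero on every line. Thus, for $a\in J^\nu$, the bit $v_a$ is the parity of the other $q-1$ bits on any line through $a$. There are $T=(q^\nu-1)/(q-1)$ such lines, and they meet only at $a$.

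*The formulas.* For each of these lines, take formula (2) with $g=q$ and all $\omega_j=0$. Its inputs are the $q-1$ bits and one dummy zero. Let $F_a$ be the sum of these $T$ formulas, so that
$$F_a=Tc_q+Tv_a .$$
Each line contributes at most $6q^2$ leaves, labeled $z_c$, $1-z_c$, $0$ or $1$.

In $F_a$, give the $j$th leaf with label $\lambda$ the two symbols $\mathsf a_{\lambda,j}$ and $\mathsf b_{\lambda,j}$. These symbols are shared between the different formulas $F_a$. A nonconstant label occurs at most $2q$ times in $F_a$, and a constant label at most $6q^2T\le12q^{\nu+1}$ times. At most $28q^{\nu+1}$ symbol pairs are therefore needed in total.

*The costs.* Start from the Levenshtein costs and put $\eta=(56q^{\nu+1})^{-1/2}$. Lower the cost between $\mathsf a_{\lambda,j}$ and $\mathsf b_{\lambda,j}$, in both directions, by $\eta$ times the value of $\lambda$. The resulting matrix $\mathbf C$ is a metric and lies in the ball.

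*The strings.* The string $\mathsf x_a$ lists the $\mathsf a$-symbols in leaf order. Before each of them, and at the end of each line's block, insert $6q^2$ distinct filler symbols. The string $\mathsf x'_a$ lists the $\mathsf b$-symbols in the order obtained by exchanging the children of every maximum. The pair is repetition-free, the two strings share no symbol, and $|\mathsf x_a|\le48q^4T\le W$.

A script with $n'\le|\mathsf x'_a|$ substitutions costs $|\mathsf x_a|+|\mathsf x'_a|-n'$, minus the discounts of the leaves whose two symbols it matches. Two leaves can both be matched exactly when their lowest common ancestor is a sum. By induction on the formula, the largest total discount is $\eta F_a$. The fillers extend any such matching to one that substitutes every symbol of $\mathsf x'_a$. Therefore
$$d_{\mathbf C}(\mathsf x_a,\mathsf x'_a)=|\mathsf x_a|-\eta Tc_q-\eta Tv_a .$$
These pairs are shattered at the scale $\gamma=q^{(\nu-3)/2}/15\le\eta T/2$, which is $W^{1/2-o(1)}$. Their number is at least $(q/(2\nu))^\nu=W^{1-o(1)}$. ∎

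### 4.5 Discussion

The upper bounds use only that a script has at most $2W$ operations on the symbols of the two inputs. They therefore also hold for the tree edit distance on trees with at most $W$ nodes.

The argument of Theorem 6 also covers the setting of Balcan et al. (2021), where one evaluates a utility determined by the set of optimal alignments. On $m$ pairs, these sets are determined by one face of the polytope $\sum_i\operatorname{conv}\mathcal M(z_i)$. If this polytope has dimension $p'$, project it injectively onto $p'$ coordinates. The image is a lattice polytope of volume at most $(2mW)^{p'}/p'!$, so a lattice triangulation has at most $(2mW)^p$ maximal simplices. Every face has the same affine hull as a face of one of them. Thus $2^m\le2^{p+1}(2mW)^p$, and the pseudo-dimension is $O(p\log(pW))$.

The lower bounds do not rely on high numerical precision. After rescaling, the costs in Theorem 4 are integers of size $W^{O(1)}$. They are, however, worst-case statements about specially built strings, and they do not conflict with the good performance of GESL on natural data. In particular, the good similarity in Theorem 9 uses a steep normalization.

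## 5 Conclusion

We have compared the edit distance with its fixed-script relaxation. Table 1 summarizes the results.

| | Fixed script | Optimal script |
|---|---|---|
| Pseudo-dimension | at most $(\sigma+1)^2$ | $(1+o(1))\sigma^2\log_2W$ |
| Features needed for a linear formulation (long strings) | at most $(\sigma+1)^2+1$ | $W^{\Theta(\sigma^2)}$ |
| Goodness on the problem of Theorem 9 | not $(\frac14,W^{-a},W^{-b\sigma^2})$-good | $(0,1,\frac12)$-good |
| Fat-shattering dimension in the setting of Theorem 10(3) | $W^{o(1)}$ | $W^{1\pm o(1)}$ |

*Table 1: Fixed and optimal scripts compared.*

Two questions remain open. The exponent in Theorem 8 lies between $\sigma^2/2$ and $\sigma^2$, and we have not determined its exact value. Also, our construction needs at least fifteen symbols, so it says nothing about the leading constant for alphabets as small as that of DNA.

## Appendix A: Proofs

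### A.1 Proof of Lemma 1

Name the separators $\mathtt L_i,\mathtt R_i$ for $i=1,\dots,6$. Give both the weight $(10L)^i$, and give each $\mathsf a\in\Sigma_0$ the weight $w_{\mathsf a}=1$. Extend $s$ by setting $s_{\mathsf{aa}}=2w_{\mathsf a}$ for every symbol, and $s_{\mathsf{ab}}=0$ for distinct symbols that are not both in $\Sigma_0$. Define
$$C_{\$\$}=0,\qquad C_{\mathsf a\$}=C_{\$\mathsf a}=w_{\mathsf a},\qquad C_{\mathsf{ab}}=w_{\mathsf a}+w_{\mathsf b}-s_{\mathsf{ab}} .$$
The diagonal is zero. On $\Sigma_0\cup\{\$\}$, all other costs lie in $[1,2]$. The cost between a separator and any other symbol equals the cost of passing through $\$$. The triangle inequality follows.

The cost of a script is the total weight of the two strings minus its *gain*, the sum of $s_{\mathsf{ab}}$ over its matched pairs.

We build the strings recursively. A leaf $s_{\mathsf{ab}}$ gives the pair $(\mathsf a,\mathsf b)$. Consider a gate of height $i$ whose children give the pairs $(\mathsf x_j,\mathsf x'_j)$. For a sum, take
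$$\mathsf x=\mathsf x_1\mathtt L_i\mathsf x_2\mathtt L_i\cdots\mathtt L_i\mathsf x_n,\qquad \mathsf x'=\mathsf x'_1\mathtt L_i\mathsf x'_2\mathtt L_i\cdots\mathtt L_i\mathsf x'_n .$$
For a maximum, take
$$\mathsf x=\mathtt L_i\mathsf x_1\mathtt L_i\,\mathtt R_i\mathsf x_2\mathtt R_i,\qquad \mathsf x'=\mathtt R_i\mathsf x'_2\mathtt R_i\,\mathtt L_i\mathsf x'_1\mathtt L_i .$$
A gate with $n$ children adds at most $4(n-1)$ symbols, so both lengths are at most $5L$. The total weight depends only on the shape, and $\mathsf x'$ uses only the second indices of the leaves.

We show by induction that the largest gain at a node is the value of its subformula plus a constant depending only on its shape. This is clear for a leaf.

At a gate of height $i$, matching one of its separators to an equal symbol gains $2(10L)^i$. All other kinds of matched pairs together gain at most $5L\cdot2(10L)^{i-1}=(10L)^i$. An optimal script therefore matches as many separators of height $i$ to equal symbols as possible.

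At a sum, it matches all of them in order, and the children are aligned independently.

At a maximum, a matched pair of $\mathtt L_i$'s would cross a matched pair of $\mathtt R_i$'s. An optimal script thus matches both copies of $\mathtt L_i$ or both copies of $\mathtt R_i$. In the first case, the only remaining matches are between $\mathsf x_1$ and $\mathsf x'_1$. In the second, they are between $\mathsf x_2$ and $\mathsf x'_2$. The two children have the same shape, hence the same additive constant, so the better choice gives the maximum of their values. ∎

### A.2 Proof of Lemma 7

We may assume that $D<N$. For each index $v$ being counted, fix a witness $\mathbf w_v$. The inequalities are strict, so a small perturbation preserves them and makes any $D$ of the vectors $\Phi_u$ linearly independent.

We first rescale a few of these vectors so that no single point dominates. Put $\alpha=D/(\epsilon N)$. For $t\in\mathbb R_+^N$, let
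$$\Psi(t)=\ln\det\Big(\sum_ue^{-t_u}\Phi_u\Phi_u^T\Big)+\alpha\sum_ut_u .$$
In the Cauchy–Binet expansion of the determinant, keep only the term of the $D$ smallest coordinates of $t$. This gives $\Psi(t)\ge\text{const}+(\alpha-D/N)\sum_ut_u$, so $\Psi$ has a minimizer $t$.

Let $\Pi$ be the orthogonal projection onto the $D$-dimensional space $\mathcal V$ of functions $u\mapsto e^{-t_u/2}\langle\mathbf w,\Phi_u\rangle$. We have $\partial\Psi/\partial t_u=\alpha-\Pi_{uu}$. At the minimizer, $\Pi_{uu}\le\alpha$, with equality whenever $t_u>0$. Since $\Pi$ has trace $D$, at most $\epsilon N$ coordinates of $t$ are positive.

From now on, norms refer to the uniform probability on $u$. Every $f\in\mathcal V$ satisfies $f(u)^2\le\Pi_{uu}N\|f\|_2^2\le(D/\epsilon)\|f\|_2^2$. Together with $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, this gives
$$\|f\|_2\le\sqrt{D/\epsilon}\;\|f\|_1 .\tag{3}$$

Now take $f(u)=e^{-t_u/2}\langle\mathbf w_v,\Phi_u\rangle$. Shrinking a score raises its hinge loss by at most 1, so $\mathbb E[1-y_vf]_+\le1-\epsilon$. It follows that $\mu=\mathbb E[y_vf]\ge\epsilon$. Moreover, $|f|\le y_vf+2[1-y_vf]_+$, so
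$$\|f\|_1\le\mu+2\le3\mu/\epsilon .$$
Using (3),
$$\mu=\mathbb E[(\Pi y_v)f]\le\|\Pi y_v\|_2\,\sqrt{D/\epsilon}\cdot\frac{3\mu}{\epsilon}.$$
Hence $\|\Pi y_v\|_2^2\ge\epsilon^3/(9D)$ for every counted index. The $y_v$ form an orthonormal basis, so $\sum_v\|\Pi y_v\|_2^2=D$. There are therefore at most $9D^2/\epsilon^3$ such indices. ∎
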